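\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\refuse}{\mathit{ref}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SAS}{SAS$^+$}

\title{The Price of Safety in Learning Sparse Action Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that never returns an invalid plan, and that gives up on at most an
$\epsilon$ fraction of problems, can be learned from about $|A|n/\epsilon$
successful trajectories, where $|A|$ is the number of actions and $n$ the
number of state variables. We ask how much of this data is the price of never
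failing. If each action mentions at most $k$ variables and plans may fail with
probability $\eta\le\epsilon$, we show that
\[
\Theta\!\left(\frac{|A|k}{\eta}\ln\Big(1+\frac{n\eta}{k\epsilon}\Big)\right)
\]
trajectories are necessary and sufficient. The dependence on $n$ thus falls
from linear to logarithmic as $\eta$ grows from $0$ to $\epsilon$. The learner
puts prices on unconfirmed preconditions and calls a cost-optimal classical
planner. It never executes a plan or observes a failure. We also show that the
dependence on $n$ remains linear for any learner that ignores the goals of its
training problems, and for any learner that only hands an action model to an
arbitrary shortest-plan solver.
\end{abstract}

\section{Introduction}

A classical planner needs to know the preconditions and effects of every
action. These are difficult to write down, while records of plans that worked
are often easy to obtain. \citet{stern2017} showed that such records suffice
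for \emph{safe} planning. Their conservative planner treats everything that
held in all observed uses of an action as a precondition of that action. Its
plans never fail, and after roughly $|A|n/\epsilon$ trajectories it finds a plan
for all but an $\epsilon$ fraction of problems.

The factor $n$ in this bound counts all the variables in the domain. Typically
an action involves only a few of them. Driving a truck does not depend on where
the packages are, but the conservative planner must discover this separately
for each package. In this work we ask how much of that effort could be saved by
accepting a small probability $\eta$ of failure. It is not obvious that any
could be. The data contain no failures, and a real precondition looks exactly
like a coincidence that has not yet been contradicted.

We determine the number of trajectories needed, up to a constant factor, for
every $\eta$ between $0$ and $\epsilon$. Suppose that each action mentions at
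most $k$ variables. A tolerance $\eta\le\epsilon k/n$ is worth only a constant
factor over perfect safety. Beyond this point the number of trajectories
decreases, and it reaches $\Theta(|A|k\ln(1+n/k)/\epsilon)$ at $\eta=\epsilon$.

Our planner may \emph{waive} preconditions of the conservative model, at a price
and within a budget. During training it solves each training problem itself and
doubles the price of every precondition that it waived. The intuition is that a
condition is suspect if we often want to violate it and the demonstrator never
does. The update adapts ideas of \citet{littlestone1988} and \citet{joshi2025};
see Section~\ref{sec:related}.

This learner departs from the conservative one in two ways. It expresses a
preference among plans, and it uses the goals of the training problems. We prove
that both departures are necessary. Without either one,
$\Omega(|A|n/\epsilon)$ trajectories are needed even when $k=3$ and failing is
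considered no worse than giving up.

\section{Problem Definition}

We use the setting of \citet{stern2017}. A \SAS{} domain has $n$ variables, each
with a finite set of values, and a finite set $A$ of actions. A \emph{state}
assigns a value to every variable and is viewed as a set of assignments $x=v$.
An action $a$ has two partial assignments, $\pre(a)$ and $\eff(a)$. It is
applicable in $s$ if $\pre(a)\subseteq s$, and it then overwrites $s$ with
$\eff(a)$. We say that $a$ \emph{mentions} $x$ if $\pre(a)$ or $\eff(a)$ assigns
$x$. For $1\le k\le n$, the domain is \emph{$k$-sparse} if every action mentions
at most $k$ variables.

A \emph{problem} is a start state $s_I$ and a partial assignment $s_G$, the goal.
A sequence of actions is \emph{valid} for the problem if, in the true domain, it
can be executed from $s_I$ and ends in a state containing $s_G$. A
\emph{trajectory} lists the states and actions of an execution, and we call its
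steps $\tuple{s,a,s'}$ \emph{triplets}. An \emph{example} $\tuple{s_I,s_G,T}$ is
a problem together with the trajectory $T$ of a valid plan for it. The learner
knows the variables, but not the preconditions or effects.

\begin{definition}[Refusal and failure]
A \emph{planner} $P$ is a possibly randomized rule that, given a problem, either
returns a sequence of actions or \emph{refuses}. It \emph{fails} if it returns a
sequence that is not valid. For a distribution $D$ over examples, $\refuse(P)$
and $\fail(P)$ are the probabilities of these two events, over a problem drawn
from $D$ and the randomness of $P$.
\end{definition}

\section{Planning with Priced Preconditions}

For a list $\T$ of trajectories, let $A(\T)$ be the set of actions occurring in
it. The \emph{conservative model} of Stern and Juba gives each $a\in A(\T)$ the
preconditions and effects
\[
\pre^U(a)=\bigcap_{\tuple{s,a,s'}} s,\qquad
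\eff^L(a)=\bigcup_{\tuple{s,a,s'}} (s'\setminus s),
\]
where both operations range over the triplets of $a$ in $\T$. Clearly
$\pre(a)\subseteq\pre^U(a)$ and $\eff^L(a)\subseteq\eff(a)$.

A pair $(a,x)$ is a \emph{candidate} if $a\in A(\T)$ and $\pre^U(a)$ assigns $x$.
A pair is \emph{real} if $a$ mentions $x$ in the true domain. For a set $W$ of
candidates, let $M(\T,W)$ be the conservative model with the precondition of $a$
on $x$ deleted for every $(a,x)\in W$. We say that $W$ \emph{suffices} for a
problem if the problem has a plan in $M(\T,W)$.

The first lemma extends the safety theorem of Stern and Juba, which is the case
$W=\emptyset$.

\begin{lemma}\label{lem:safe}
If $W$ contains no real pair, then every plan in $M(\T,W)$ is valid.
\end{lemma}
\begin{proof}
Let $a$ be applicable in $s$ according to $M(\T,W)$. No assignment of $\pre(a)$
was deleted, so $a$ is truly applicable. Consider
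$(x=v)\in\eff(a)\setminus\eff^L(a)$. It held after every observed use of $a$ and
was never a change, so it also held before every observed use. Hence it belongs
to $\pre^U(a)$. As $(a,x)$ is real, it was not deleted, and $s(x)=v$. The missing
effects therefore change nothing in $s$, and both models give the same
successor. The claim follows by induction along the plan.
\end{proof}

A further trajectory $T$ is \emph{novel} for $\T$ if it has a triplet
$\tuple{s,a,s'}$ with $a\notin A(\T)$ or $s'\setminus s\not\subseteq\eff^L(a)$. It
\emph{refutes} the candidate $(a,x)$ if it has a triplet $\tuple{s,a,s'}$ in which
$s$ disagrees with $\pre^U(a)$ on $x$. A refuted pair stops being a candidate once
$T$ is added to $\T$.

\begin{lemma}\label{lem:demo}
Let $\tuple{s_I,s_G,T}$ be an example such that $T$ is not novel. Then the set $R$
of candidates refuted by $T$ suffices for $(s_I,s_G)$.
\end{lemma}
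\begin{proof}
In each triplet $\tuple{s,a,s'}$ of $T$, we have $a\in A(\T)$, and $s$ satisfies
the preconditions of $a$ that remain in $M(\T,R)$. Moreover
$s'\setminus s\subseteq\eff^L(a)\subseteq\eff(a)\subseteq s'$, so overwriting $s$
with $\eff^L(a)$ gives $s'$. Thus $T$ is an execution in $M(\T,R)$.
\end{proof}

\paragraph{The pricing learner.}
The learner has an integer parameter $r\ge0$. It starts with $\T$ empty and with
price $w(a,x)=1$ for every pair. The price $w(W)$ of a set is the sum of the
prices of its members. For $t=1,\dots,m$ it does the following.
\begin{enumerate}
\item Define the planner $P_t$ from the current $\T$ and $w$. Given a problem,
$P_t$ selects the cheapest sufficient set $W$ with $w(W)<2^r$, breaking ties by a
fixed order, and returns any plan in $M(\T,W)$. If there is no such set, it
refuses.
\item Run $P_t$ on the problem of the $t$-th example. If it selects a set $W_t$,
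double the price of every pair in $W_t$. The plan is not executed.
\item Add the trajectory of the $t$-th example to $\T$.
\end{enumerate}
The output is the planner $\bar P$ that, on each problem, draws $t$ uniformly from
$\{1,\dots,m\}$ and runs $P_t$. When $r=0$ only the empty set is affordable, and
each $P_t$ is the conservative planner.

Call round $t$ \emph{risky} if $P_t$ selects a set $W_t$ that contains a real pair.
By Lemma~\ref{lem:safe}, only risky rounds can produce invalid plans. The learner
cannot tell which rounds are risky, but their number is bounded.

\begin{theorem}\label{thm:online}
On any sequence of examples from a $k$-sparse domain, at most $r|A|k$ rounds are
risky, and $P_t$ refuses in at most $|A|n/2^r+2|A|k$ rounds.
\end{theorem}
\begin{proof}
A pair can belong to $W_t$ only while its price is below $2^r$, and its price
doubles each time it does. So it is selected at most $r$ times. There are at most
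$|A|k$ real pairs, which proves the first claim.

Call $(a,x)$ \emph{alive} if it is a candidate or $a\notin A(\T)$. The set of alive
pairs only shrinks. Let $\Psi\ge0$ be their total price, which is initially $|A|n$.
Consider a round, let $R$ be the set refuted by its trajectory, and let $w$ denote
the prices at its start.
\begin{itemize}
\item The trajectory is not novel and $P_t$ answers. By Lemma~\ref{lem:demo} and
the choice of $W_t$, we have $w(W_t)\le w(R)$. Doubling adds $w(W_t)$ to $\Psi$, and
the refutations remove at least $w(R)$. So $\Psi$ does not increase.
\item The trajectory is not novel and $P_t$ refuses. Then $w(R)\ge2^r$ by
Lemma~\ref{lem:demo}, and $\Psi$ decreases by at least $2^r$.
\item The trajectory is novel. If $P_t$ answers, $\Psi$ increases by less than
$2^r$. If it refuses, $\Psi$ does not increase.
\end{itemize}
Hence the number of refusals in non-novel rounds is at most $|A|n/2^r$ plus the
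number of novel rounds that are answered. The total number of refusals is thus at
most $|A|n/2^r$ plus the number of novel rounds. Each novel round adds an action to
$A(\T)$ or an assignment to some $\eff^L(a)$, so there are at most
$|A|+|A|k\le2|A|k$ of them.
\end{proof}

For example, suppose that a truck can reach its destination directly by waiving one
candidate, or by a detour that requires waiving two others. With unit prices and
$r\ge1$, the planner chooses the direct road, which adds $1$ to $\Psi$. If the
demonstrator also drove directly, the waived candidate is refuted. If the
demonstrator took the detour, two candidates are refuted and the detour becomes free.
In both cases the demonstration pays for the doubling.

\subsection{Compilation to Classical Planning}

Each use of $P_t$ takes one call to a cost-optimal \SAS{} planner. Number the
candidates $c_0,\dots,c_{N-1}$, where $N\le|A|n$. For each $c_i$, add a Boolean
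\emph{permit}, initially false, and an action that sets it at cost $2^Nw(c_i)+2^i$.
Add also a control variable, whose value is \emph{idle} in the start state and in
the goal.

Replace each $a\in A(\T)$ by a chain of zero-cost steps, which the control variable
forces to run in order from \emph{idle} back to \emph{idle}. The chain has one check
for each candidate $(a,x)$. A check has two versions: one requires the value of $x$
given by $\pre^U(a)$, and the other requires the permit for $(a,x)$. The last step
applies $\eff^L(a)$.

The compiled problem can be solved with a given set of permits exactly when that set
suffices. Since $\sum_i2^i<2^N$, every optimal plan buys the same set: the cheapest
sufficient one, with ties broken by the terms $2^i$. We refuse if there is no plan or
if this set has price at least $2^r$. The compiled problem has $O(|A|n)$ actions, and
its costs have $O(|A|n+r)$ bits.

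\section{Learning to Plan with Bounded Risk}

We now turn to the statistical version of the task.

\begin{definition}[Sample complexity]
Fix $n$, $|A|$ and $k$. Let $m^*(\epsilon,\eta,\delta)$ be the least $m$ for which
some learner has the following property. For every $k$-sparse domain with $n$
variables and $|A|$ actions, and every distribution $D$ over its examples, given $m$
independent examples from $D$ the learner outputs, with probability at least
$1-\delta$, a planner $P$ with $\refuse(P)\le\epsilon$ and $\fail(P)\le\eta$.
\end{definition}

\subsubsection*{Remarks on the task formulation}
The task of Stern and Juba corresponds to $\eta=0$ and $k=n$. As in their work, $D$ is
arbitrary, so the demonstrated plans may be long and far from optimal. The definition
places no restriction on the form or running time of the learner. We consider
$\eta\le\epsilon$, since a failure is at least as bad as a refusal.

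\subsubsection*{Analysis of learning}
Define
\[
\Phi(\epsilon,\eta)=\frac{|A|k}{\eta}\ln\Big(1+\frac{n\eta}{k\epsilon}\Big),
\]
extended by continuity to $\Phi(\epsilon,0)=|A|n/\epsilon$.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$ and $0\le\eta\le\epsilon$.
\begin{enumerate}
\item[(a)] With a suitable $r$, the pricing learner achieves
$\refuse(\bar P)\le\epsilon$ and $\fail(\bar P)\le\eta$ with probability at least
$1-\delta$ whenever
\[
m\ge\Big(9+\frac{3\ln(2/\delta)}{|A|k}\Big)\Phi(\epsilon,\eta).
\]
\item[(b)] There is an absolute constant $c_*>0$ such that
$m^*(\epsilon,\eta,\delta)\ge c_*\Phi(\epsilon,\eta)$ whenever $n\ge129$,
$2\le k\le n$, $|A|\ge2$, $\epsilon\le1/64$ and $\delta\le1/2$.
\end{enumerate}
In particular, $m^*=\Theta(\Phi)$ in the range of (b) for every fixed $\delta$.
\end{theorem}

\noindent{\bf Proof Outline.}
Part (a) follows from Theorem~\ref{thm:online} and a standard conversion of counts
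into probabilities (Lemma~\ref{lem:batch}). For part (b) we hide $\Theta(|A|k)$
preconditions, each among $\Theta(n/k)$ variables. A planner with few refusals and
few failures determines a short list of possible locations for many of them
(Lemma~\ref{lem:list}). Lemma~\ref{lem:info} shows that finding such lists takes
many examples.

\begin{lemma}\label{lem:batch}
Let $Z_t\in\{0,1\}$ be determined by the first $t$ examples, and let $p_t$ be its
expectation given the first $t-1$. If $\sum_tZ_t\le B$ always, then
$\sum_tp_t\le2(B+\Lambda)$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}
\begin{proof}
Given the past, $e^{-Z_t}$ has expectation $1-(1-1/e)p_t\le e^{-p_t/2}$. Hence
$\mathbb{E}\exp\big(\sum_t(p_t/2-Z_t)\big)\le1$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\Lambda=\ln(2/\delta)$. Apply Lemma~\ref{lem:batch} to the indicator of a
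refusal, for which $p_t=\refuse(P_t)$. Apply it also to the indicator of a risky
round, for which $p_t\ge\fail(P_t)$ by Lemma~\ref{lem:safe}. By
Theorem~\ref{thm:online}, with probability at least $1-\delta$,
\[
\refuse(\bar P)\le\frac{2(|A|n2^{-r}+2|A|k+\Lambda)}{m},\qquad
\fail(\bar P)\le\frac{2(r|A|k+\Lambda)}{m}.
\]
Let $u=n\eta/(k\epsilon)$. If $u\le1$, take $r=0$. Then $\bar P$ never fails, and
$m\ge(6|A|n+2\Lambda)/\epsilon$ suffices. Since $\ln(1+u)\ge u\ln2$, we have
$|A|n/\epsilon\le\Phi/\ln2$, and the stated bound follows.

If $u>1$, take $r=\lceil\log_2u\rceil$. Then $|A|n2^{-r}/\epsilon\le|A|k/\eta$. As
$\eta\le\epsilon$, it suffices that $m\ge(2\max\{r,3\}|A|k+2\Lambda)/\eta$. The stated
bound follows from $\max\{r,3\}\le3\log_2(1+u)$ and $|A|k/\eta\le\Phi/\ln2$.
\end{proof}

Note that this proof bounds the probability of selecting a real pair at all. The
guarantee therefore holds whichever optimal plan the classical planner returns.

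\paragraph{The hard domains.}
Write $[h]=\{1,\dots,h\}$, and put
\[
q=\lfloor|A|/2\rfloor,\qquad
b=\min\{k-1,\lfloor(n-1)/128\rfloor\},\qquad
h=\lfloor(n-1)/(2b)\rfloor .
\]
Under the assumptions of part (b),
\begin{equation}\label{eq:sizes}
q\ge|A|/3,\qquad b\ge k/256,\qquad h\ge\max\{64,\,n/(4k)\}.
\end{equation}
There is a variable $\ell\in\{0,\dots,q\}$, and there are Boolean variables
$y^c_{\beta,i}$ for $c\in\{0,1\}$, $\beta\in[b]$ and $i\in[h]$. A \emph{cell} is a pair
$\xi=(j,\beta)\in[q]\times[b]$. The domain is specified by a hidden map $\sigma$ from
cells to $[h]$. For $j\in[q]$ and $c\in\{0,1\}$, action $a_j^c$ has the effect $\ell=0$
and the preconditions
\[
\ell=j,\qquad y^c_{\beta,\sigma(j,\beta)}=1\quad\text{for all }\beta\in[b].
\]
Leftover variables are constant. A leftover action has the precondition $\ell=0$ and
no effect. The domain is $k$-sparse.

The distribution depends on $\epsilon\le1/32$ and on an integer $g\ge2$. The goal is
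always $\ell=0$. With probability $1-32\epsilon$, the start is a fixed goal state and
the plan is empty. Otherwise, choose a uniform cell $\xi=(j,\beta)$ and independent
\emph{marks} $z_1,\dots,z_h\in\{0,1,*\}$, where $0$ and $1$ each have probability $1/g$.
The start state has $\ell=j$, has $y^c_{\beta,i}=0$ whenever $z_i=c$, and has all other
$y$ variables equal to $1$. Thus $a_j^c$ is applicable exactly when
$c\ne z_{\sigma(\xi)}$. The demonstrated plan is a single action, chosen uniformly from
the applicable ones among $a_j^0$ and $a_j^1$.

Fix a planner $P$ and condition on the cell $\xi=(j,\beta)$. Let $\refuse_\xi$ be the
probability that $P$ refuses. Let $f_{\xi,i}$ be the probability that $P$ returns a
sequence that does not begin with an action $a_j^c$ with $c\ne z_i$. Define
\[
L_\xi(P)=\begin{cases}\{i\in[h]:f_{\xi,i}<1/(8g)\}&\text{if }\refuse_\xi\le1/8,\\
\emptyset&\text{otherwise.}\end{cases}
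\]
The distribution of problems does not depend on $\sigma$, so this list is a function of
$P$ alone.

\begin{lemma}\label{lem:list}
For every planner $P$ and cell $\xi$, $|L_\xi(P)|<g$.
\end{lemma}
\begin{proof}
Suppose that $G\subseteq L_\xi(P)$ has $g$ elements. Both marks $0$ and $1$ occur in $G$
with probability at least $1-2(1-1/g)^g\ge1-2/e>1/4$. So with probability more than
$1/8$, both occur and $P$ answers. In that event the answer is counted in $f_{\xi,i}$
for some $i\in G$: if it begins with $a_j^c$, take $i$ with $z_i=c$, and otherwise take
any $i$. Hence $\sum_{i\in G}f_{\xi,i}>1/8$, contrary to the definition of the list.
\end{proof}

\begin{lemma}\label{lem:info}
If $\epsilon\le1/32$, $\delta\le1/2$, $2\le g\le h/32$ and $g\eta\le\epsilon$, then
\[
m^*(\epsilon,\eta,\delta)\ge\frac{qb\,g\ln(h/g)}{900\,\epsilon}.
\]
\end{lemma}
\begin{proof}
Suppose that $\refuse(P)\le\epsilon$ and $\fail(P)\le\eta$. Averaged over the cells,
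$\refuse_\xi$ is then at most $1/32$, and $f_{\xi,\sigma(\xi)}$ is at most
$\eta/(32\epsilon)\le1/(32g)$. By Markov's inequality, at most a quarter of the cells
have $\refuse_\xi>1/8$, and at most a quarter have $f_{\xi,\sigma(\xi)}\ge1/(8g)$. So
$\sigma(\xi)\in L_\xi(P)$ for at least half of the cells.

Draw $\sigma$ uniformly, and let $P$ be the output of a successful learner on $m$
examples. By averaging, there is a fixed cell $\xi$ for which the event
$E=\{\sigma(\xi)\in L_\xi(P)\}$ has probability $p\ge1/4$.

Consider a second experiment, which differs only in that the demonstrator in cell $\xi$
always chooses $c$ by a fair coin. (Its examples come from the domain in which the two
preconditions belonging to $\xi$ are deleted.) Now the sample is independent of
$\sigma(\xi)$. By Lemma~\ref{lem:list}, $E$ has probability $p'\le g/h$.

We compute the Kullback--Leibler divergence of the first experiment from the second,
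recording $\sigma$ and all random choices. The conditional laws differ only when an
example falls in cell $\xi$ and $z_{\sigma(\xi)}\ne*$. This has probability
$(32\epsilon/(qb))(2/g)$. The choice of $c$ is then forced in the first experiment and
fair in the second, which contributes $\ln2$. By the chain rule and the data processing
inequality for the indicator of $E$,
\[
\frac{64\,\epsilon m\ln2}{qbg}\;\ge\;p\ln\frac1{p'}-\ln2\;\ge\;\frac14\ln\frac{h}{16g}
\;\ge\;\frac1{20}\ln\frac hg .
\]
The last step uses $h/g\ge32$. Finally, $1280\ln2<900$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Doubling $\epsilon$ does not increase $m^*$, and by concavity it at most halves $\Phi$.
So it is enough to treat $\eta\le\epsilon/2$ and $\epsilon\le1/32$. Put
$\gamma=\epsilon/\eta\in[2,\infty]$ and $g=\lfloor\min\{\gamma,h/32\}\rfloor\ge2$.
Lemma~\ref{lem:info} and \eqref{eq:sizes} give
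\[
m^*=\Omega\Big(\frac{|A|k}{\epsilon}\,g\ln\frac hg\Big).
\]
If $\gamma\ge h/32$, then $g\ln(h/g)\ge h/64\ge n/(256k)$. So $m^*=\Omega(|A|n/\epsilon)$,
and $|A|n/\epsilon\ge\Phi$. If $\gamma<h/32$, then $g\ge\gamma/2$ and
\[
1+\frac{n}{k\gamma}\le1+\frac{4h}{\gamma}\le\Big(\frac h\gamma\Big)^2\le\Big(\frac hg\Big)^2 .
\]
Hence $g\ln(h/g)\ge\frac\gamma4\ln(1+\frac n{k\gamma})$, and again $m^*=\Omega(\Phi)$.
\end{proof}

\subsection{Limited Learners}

The conservative approach has two attractive features that the pricing learner lacks. It
produces a plain action model that can be given to any planner. Also, as Stern and Juba
point out, it does not need the goals of the training problems. We show that each of these
features rules out the saving of Theorem~\ref{thm:main}.

A \emph{transition model} is any partial function $M$ from state--action pairs to states.
This includes models with disjunctive preconditions and conditional effects. We say that
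$M$ \emph{handles} a problem if the problem has a plan in $M$ and all of its shortest plans
in $M$ are valid. This is what is needed for an arbitrary shortest-plan solver to succeed.

\begin{theorem}\label{thm:limited}
Let $n\ge36$, $|A|\ge2n$ and $\epsilon\le1/192$. Suppose that a learner using $m$ examples
has one of the following guarantees, with probability at least $1/2$, for every $3$-sparse
domain and every $D$.
\begin{enumerate}
\item[(a)] It outputs a transition model that handles a problem from $D$ with probability at
least $1-\epsilon$.
\item[(b)] It sees only the trajectories of the examples, and outputs a planner $P$ with
$\refuse(P)+\fail(P)\le\epsilon$.
\end{enumerate}
Then $m>|A|(n-3)/(4096\,\epsilon)$.
\end{theorem}

In comparison, the pricing learner achieves $\refuse+\fail\le\epsilon$ on these domains with
$O(|A|\ln n/\epsilon)$ examples.

Both parts use the same domains. Put $h=n-3>32$ and $q=|A|-h-1\ge|A|/2$. The variables are
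$\ell\in[q]$, a phase $\phi\in\{0,1,2\}$, and Booleans $y_0,\dots,y_h$. For a hidden map
$\sigma:[q]\to[h]$, the actions are as follows.
\begin{center}
\begin{tabular}{l|l|l}
Action&Preconditions&Effects\\\hline
$\tau_i$, $0\le i\le h$&$\phi=0$&$\phi=1,\ y_i=0$\\
$a_j$, $j\in[q]$&$\phi=1,\ \ell=j,\ y_{\sigma(j)}=1$&$\phi=2$
\end{tabular}
\end{center}
Let $o_j$ be the state with $\ell=j$, $\phi=0$ and all $y_i=1$. Let $o_{j,i}$ be the result of
applying $\tau_i$ to it. An \emph{exclusion} is an observation determined by a uniform
$j\in[q]$ and a uniform $i\in[h]\setminus\{\sigma(j)\}$. A list $L_j\subseteq[h]$ is
\emph{good} if $\sigma(j)\in L_j$ and $|L_j|\le1+h/32$.

\begin{lemma}\label{lem:exclude}
Suppose that each of $m$ independent observations is an exclusion with a fixed probability
$\rho\le128\epsilon$, and otherwise has a law that does not depend on $\sigma$. Suppose that
lists $L_1,\dots,L_q$ are computed from the observations, and that for every $\sigma$, with
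probability at least $1/2$, at least half of them are good. Then $m>qh/(2048\epsilon)$.
\end{lemma}
\begin{proof}
Draw $\sigma$ uniformly. For some fixed $j$, the list $L_j$ is good with probability at least
$1/4$. If $m\le qh/(2048\epsilon)$, the expected number of exclusions for $j$ is at most $h/16$.
So there are more than $h/2$ of them with probability at most $1/8$. Condition on the
observations, the pairs behind the exclusions, and the lists. Then $\sigma(j)$ is uniform over
the indices not excluded for $j$. If at least $h/2$ remain, $L_j$ is good with probability at
most $(1+h/32)/(h/2)<1/8$. The total is less than $1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limited}]
In both distributions below, $j$ is uniform in $[q]$, and the remaining probability goes to a
fixed example with an empty goal and an empty plan.

(a) Give probability $64\epsilon$ to each of three types of example.
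\begin{enumerate}
\item Start $o_j$, goal $o_{j,i}$ and plan $(\tau_i)$, with $i$ uniform in $[h]$.
\item Start $o_{j,i}$, goal $\phi=2$ and plan $(a_j)$, with $i$ uniform in
$[h]\setminus\{\sigma(j)\}$.
\item Start $o_j$, goal $\phi=2$ and plan $(\tau_0,a_j)$.
\end{enumerate}
Type 2 examples are exclusions, and the others do not depend on $\sigma$. Given $M$, let $L_j$
consist of all $i\in[h]$ except those for which $M(o_j,\tau_i)=o_{j,i}$ and $M(o_{j,i},a_j)$ is a
state with $\phi=2$.

Let $\mu_j$ be the sum, over the three types, of the probability that $M$ does not handle the
problem, given the type and $j$. If $M$ meets the guarantee, the average of $\mu_j$ is at most
$1/64$. So $\mu_j\le1/32$ for at least half of the $j$. We show that $L_j$ is good for each such
$j$.

In types 1 and 2 the demonstrated plan is the only valid one. Thus an index $i\ne\sigma(j)$ lies
outside $L_j$ whenever both of its problems are handled, and $|L_j|\le1+h\mu_j\le1+h/32$. The
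single type 3 problem is handled because $\mu_j<1$. Its valid plans have length two, so its
shortest plans in $M$ have length two. If $\sigma(j)\notin L_j$, then $(\tau_{\sigma(j)},a_j)$
would be one of them, and it is invalid. Hence $\sigma(j)\in L_j$, and Lemma~\ref{lem:exclude}
applies.

(b) For distinct $i,i'\in[h]$, let $G_{\{i,i'\}}$ be the goal that requires $\phi=2$ and $y_l=1$
for all $l\in\{0,\dots,h\}\setminus\{i,i'\}$. With probability $128\epsilon$, draw $i$ uniformly
from $[h]\setminus\{\sigma(j)\}$, and use start $o_j$ and goal $G_{\{i,\sigma(j)\}}$. The only
valid plan is $(\tau_i,a_j)$. Its trajectory, without the goal, is an exclusion.

Given $P$, let $\theta_j(i,i')$ be the probability that $P$ does not return $(\tau_i,a_j)$ on the
problem $(o_j,G_{\{i,i'\}})$. The problem is symmetric in $i$ and $i'$, so
$\theta_j(i,i')+\theta_j(i',i)\ge1$. Let
\[
L_j=\Big\{i'\in[h]:\sum_{i\in[h]\setminus\{i'\}}\theta_j(i,i')\le\frac{h-1}{64}\Big\}.
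\]
Summing over the pairs inside $L_j$ gives $\binom{|L_j|}2\le|L_j|(h-1)/64$, and so
$|L_j|\le1+h/32$. If $P$ meets the guarantee, the average of $\theta_j(i,\sigma(j))$ over $j$ and
$i\ne\sigma(j)$ is at most $1/128$. Then $\sigma(j)\in L_j$ for at least half of the $j$, and
Lemma~\ref{lem:exclude} applies.

In both cases $m>qh/(2048\epsilon)\ge|A|(n-3)/(4096\epsilon)$.
\end{proof}

\section{Related Work}\label{sec:related}

The results above draw on four lines of work.

\paragraph{Safe action model learning.}
The setting, the conservative model, and an upper bound of order $|A|n/\epsilon$ up to
logarithmic terms are due to \citet{stern2017}. The approach has been extended to lifted domains
\citep{juba2021} and to conditional effects \citep{mordoch2024}. The latter paper also proves a
lower bound for learners that must return a safe model, so the endpoint $\eta=0$ of
Theorem~\ref{thm:main} is essentially known. That argument uses the requirement of exact safety.
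Our lower bounds hold when failures are permitted.

\paragraph{Learning from correct demonstrations.}
The closest work is that of \citet{joshi2025}. They learn to answer questions that have many
correct answers, with error $\eta$, from $O((\log|\mathcal R|+\log(1/\delta))/\eta)$
demonstrations, where $\mathcal R$ is a finite class of correctness rules. We take from them the
idea of doubling the weight of hypotheses under which the learner's own answer would be wrong,
without knowing whether it was. Applied to $k$-sparse domains with $d\ge2$ values per variable,
their result gives $O(|A|k\log(nd/k)/\eta)$ examples at constant confidence. Their learner would
keep one weight for each of exponentially many action models, and it makes no use of refusals.

The pricing learner keeps $|A|n$ weights, compiles directly to classical planning, and has no
dependence on $d$. The better of the two earlier upper bounds is within a logarithmic factor of
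$\Phi$, but it is not tight. For instance, with $\nu=n/k$ large and $\eta=\epsilon\ln\nu/\nu$, both
are of order at least $|A|n/\epsilon$, while $\Phi$ is smaller by a factor of order
$\ln\nu/\ln\ln\nu$. \citet{hanneke2026} characterize learnability from demonstrations when the
number of correct answers is bounded, which need not be the case for plans.

\paragraph{Mistakes and abstentions.}
Keeping one weight per attribute, with doubling, elimination and a total-weight argument, is the
method of Winnow \citep{littlestone1988}. Conversions from online to statistical guarantees are
also standard \citep{littlestone1989}. Trade-offs between mistakes and abstentions were studied
online by \citet{sayedi2010} and \citet{demaine2013}, and \citet{jiang2026} determines the
statistical trade-off for binary classes. In all of these settings the learner is given labels, and
so can see whether its own answer was right. Ours cannot. The proof of Lemma~\ref{lem:info} uses the
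standard list form of Fano's method.

\paragraph{Planning with incomplete models.}
Ranking plans by the uncertain preconditions and effects on which they rely goes back at least to
\citet{garland2002}; see also \citet{nguyen2017}. There the possible preconditions, and any weights
on them, are part of the input. Here they are learned, and the risk is bounded for every sparse
domain without a prior. Our compilation is in the spirit of the compilation of soft goals into
action costs by \citet{keyder2009}.

\section{Conclusions}

We determined, up to a constant factor, how many successful trajectories are needed to learn to plan
in a sparse domain with given rates of refusal and failure. Insisting on no failures, rather than
allowing as many failures as refusals, costs a factor of order $(n/k)/\ln(1+n/k)$. One modification
of the conservative planner, a budget for waiving priced preconditions, attains the whole trade-off.
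No learner can obtain the saving without the training goals, or by merely supplying an action model
to an arbitrary shortest-plan solver.

Several questions remain. Our learner solves a cost-optimal planning problem for each training
example, whereas the conservative model is built in linear time, and we do not know whether planning
during training can be avoided. Our lower bounds use one variable with about $|A|$ values, and we have
not optimized their constants or their dependence on $\delta$. It would also be interesting to find
the corresponding trade-off for conditional effects, where exact safety can require exponentially
many trajectories \citep{mordoch2024}.

\end{document}
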